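\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\cL}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{A short proof of the explicit solution to a two-player, two-regime switching game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
El Asri and Paka solved an infinite-horizon zero-sum switching game in which each player has two regimes, the running profit is $x^\gamma$ with $0<\gamma<1$, and the state is a geometric Brownian motion whose coefficients depend on the regime of at most one player. Their proof examines twenty cases. We give one short proof for all of them, correcting some misprints in the formulas. The game separates into two one-player problems, and the required inequalities follow from a convex and a concave function sharing a chord. We assume that the discount rate exceeds the drifts and that each player's round trip has positive cost; individual costs may have any sign. We also prove directly that the solution is the value of the game and the only continuous viscosity solution of linear growth.
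\end{abstract}

\noindent\textbf{Key words:} switching game, quasi-variational inequalities, smooth fit, viscosity solutions.

\noindent\textbf{AMS Classification subjects:} 60G40; 49L25; 91A15; 93E20.

\section{Introduction}

In a switching game, two opponents act on a random system by changing their modes of operation, and each change has a price. The one-player version is the classical model of a firm that opens and closes a plant as the price of its output moves \cite{D}.

We consider the game of El Asri and Paka \cite{EP}. Players I and II choose regime processes $\mu$ and $\nu$ with values in $\{1,2\}$. The state follows
\begin{equation}\label{sde}
dX_t=b_{\mu_t\nu_t}X_t\,dt+\sigma_{\mu_t\nu_t}X_t\,dW_t,\qquad X_0=x>0 .
\end{equation}
Player I maximizes, and player II minimizes,
\begin{equation}\label{payoff}
J(\mu,\nu)=\E\Big[\int_0^\infty e^{-rt}X_t^\gamma\,dt-\sum_{n\ge1}e^{-r\tau_n}c_{\xi_{n-1}\xi_n}+\sum_{n\ge1}e^{-r\rho_n}\chi_{\eta_{n-1}\eta_n}\Big],
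\end{equation}
where $\tau_n,\rho_n$ are their switching times and $\xi_n,\eta_n$ their successive regimes.

The general theory of the value and its Isaacs equations in infinite horizon is due to El Asri and Mazid \cite{EM}. The one-player problem with profit $x^\gamma$ and two generators was solved by Ly Vath and Pham \cite{LP} with viscosity methods; see also \cite[Chapter 5]{P}. The threshold formulas below go back to that work. Bayraktar and Egami \cite{BE} obtained explicit one-player solutions from concave majorants when the dynamics do not depend on the regime. The main result of \cite{EP}, Theorems 4.1--4.5 there, solves the game when at most one player affects the coefficients. It covers five configurations of the coefficients and four sign patterns of the costs, and the resulting systems are checked case by case. When there are two thresholds, the check involves counting the zeros of a derivative and a further case distinction comparing the two generators. The sequel \cite{EP3} treats three regimes, which we do not consider.

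Our proof has two ingredients. First, the solution has the form $v_{ij}=u_i-w_j$, where $u$ and $w$ solve one-player systems. Separation of switching games with decoupled data is a known idea; see Djehiche, Hamad\`ene, Morlais and Zhao \cite{DHMZ} for a finite horizon and an uncontrolled state. The second ingredient simplifies the one-player problem itself. As in Dixit \cite{D}, we work with the difference of the two continuation values. We apply to it one first-order factor of each generator. These are the Wiener--Hopf factors, used systematically in optimal stopping by Boyarchenko and Levendorski\u{\i} \cite{BL}. Our observation is that the two resulting functions are respectively convex and concave in $x^\gamma$, and that smooth fit says they share a chord. This gives the obstacle inequalities and the differential inequalities together, with no count of zeros and no case distinction on the generators. No result of the cited works is used in the proofs.

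Section 2 gives the assumptions and Section 3 separates the players. Section 4 proves the explicit solution. Section 5 proves optimality and uniqueness, so that no appeal to the general theory is needed.

\section{Formulation, assumptions and preliminaries}

\subsection{Formulation}

Write $i'=3-i$ for the regime other than $i$. A control is a nondecreasing sequence of stopping times of the Brownian motion $W$, with values in $[0,\infty]$ and tending to infinity. The player changes regime at each finite time of the sequence. The control is admissible if its series of discounted costs converges almost surely to an integrable limit. For initial regimes $(\xi_0,\eta_0)=(i,j)$, the upper and lower values are
\[
\overline V_{ij}(x)=\inf_{\varrho}\sup_{\mu}J(\mu,\varrho(\mu)),\qquad
\underline V_{ij}(x)=\sup_{\vartheta}\inf_{\nu}J(\vartheta(\nu),\nu).
\]
Here $\mu,\nu$ are admissible controls, and $\varrho,\vartheta$ are nonanticipative maps from the admissible controls of one player to those of the other.

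\subsection{Assumptions}

The following hold throughout.

\medskip
\noindent\textbf{[H1]} $0<\gamma<1$, $r>0$, and $\sigma_{ij}>0$, $b_{ij}<r$ for all $i,j$.

\noindent\textbf{[H2]} $c_{12}+c_{21}>0$ and $\chi_{12}+\chi_{21}>0$.

\noindent\textbf{[H3]} Either \textbf{(I)} $(b_{ij},\sigma_{ij})$ does not depend on $j$, or \textbf{(II)} it does not depend on $i$.

\medskip
\noindent If both (I) and (II) hold, either may be used. Remark \ref{dictionary} checks that these assumptions cover all the cases of \cite{EP}.

\subsection{Preliminaries}

Let $\cL_{ij}=\frac12\sigma_{ij}^2x^2\frac{d^2}{dx^2}+b_{ij}x\frac d{dx}$. By [H1], the polynomial $r-b_{ij}m-\frac12\sigma_{ij}^2m(m-1)$ has roots $m_{ij}^-<0$ and $m_{ij}^+>1$. With $\theta=x\frac d{dx}$, so that $\theta x^m=mx^m$, we have
\begin{equation}\label{factor}
r-\cL_{ij}=r\Big(1-\frac{\theta}{m_{ij}^+}\Big)\Big(1-\frac{\theta}{m_{ij}^-}\Big).
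\end{equation}
This operator annihilates $x^{m_{ij}^\pm}$ and maps $K_{ij}x^\gamma$ to $x^\gamma$, where
\[
K_{ij}=\big(r-b_{ij}\gamma+\tfrac12\sigma_{ij}^2\gamma(1-\gamma)\big)^{-1}>0 .
\]

\section{The quasi-variational inequalities and their switching regions}

The two Isaacs systems are, for $i,j\in\{1,2\}$ and $x>0$,
\begin{align}
\max\big\{\min\big[(r-\cL_{ij})v_{ij}-x^\gamma,\ v_{ij}-v_{i'j}+c_{ii'}\big],\ v_{ij}-v_{ij'}-\chi_{jj'}\big\}&=0,\label{qvi1}\\
\min\big\{\max\big[(r-\cL_{ij})v_{ij}-x^\gamma,\ v_{ij}-v_{ij'}-\chi_{jj'}\big],\ v_{ij}-v_{i'j}+c_{ii'}\big\}&=0.\label{qvi2}
\end{align}
A continuous $v$ is a viscosity subsolution (supersolution) if, whenever $\phi\in C^2$ and $v_{ij}-\phi$ has a local maximum (minimum) at $x$, the left side at $x$ is $\le0$ ($\ge0$) with $\cL_{ij}\phi$ in place of $\cL_{ij}v_{ij}$. It is a viscosity solution if it is both. The switching regions of players I and II are
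\[
S^\xi_{ij}=\{x>0: v_{ij}=v_{i'j}-c_{ii'}\},\qquad S^\eta_{ij}=\{x>0:v_{ij}=v_{ij'}+\chi_{jj'}\}.
\]

The \emph{one-player system} with generators $\cL_1,\cL_2$, profit $\eps x^\gamma$ and costs $g$ is
\begin{equation}\label{one}
\min(P_i,Q_i)=0\quad(i=1,2),\qquad P_i=(r-\cL_i)u_i-\eps x^\gamma,\qquad Q_i=u_i-u_{i'}+g_{ii'} .
\end{equation}
We attach one such system to each player:
\begin{center}
\begin{tabular}{c|c|c|c}
 & generators & $(\eps,g)$ for player I & $(\eps,g)$ for player II\\ \hline
(I) & $\cL_i=\cL_{ij}$ & $(1,c)$ & $(0,\chi)$\\
(II) & $\cL_j=\cL_{ij}$ & $(0,c)$ & $(-1,\chi)$
\end{tabular}
\end{center}
A \emph{regular solution} is a pair of $C^1$ functions that are $C^2$ and satisfy \eqref{one} outside a finite set, and whose second derivatives have finite one-sided limits on that set.

\begin{lem}\label{sep}
Let $u$ and $w$ be regular solutions of the systems of players I and II, the one with $\eps=0$ being constant in $x$. Write $P_i,Q_i$ for the quantities \eqref{one} of $u$, and $\tilde P_j,\tilde Q_j$ for those of $w$. Then $v_{ij}=u_i-w_j$ is a viscosity solution of \eqref{qvi1} and \eqref{qvi2}, with $S^\xi_{ij}=\{Q_i=0\}$ and $S^\eta_{ij}=\{\tilde Q_j=0\}$.
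\end{lem}

\begin{proof}
Generators annihilate constants, so the three terms of the Isaacs systems are
\begin{equation}\label{three}
(r-\cL_{ij})v_{ij}-x^\gamma=P_i-\tilde P_j,\quad v_{ij}-v_{i'j}+c_{ii'}=Q_i,\quad v_{ij}-v_{ij'}-\chi_{jj'}=-\tilde Q_j .
\end{equation}
We have $Q_i\ge0\ge-\tilde Q_j$. If the first term is positive, then $P_i>0$ and so $Q_i=0$. If it is negative, then $\tilde P_j>0$ and so $\tilde Q_j=0$. Hence both systems hold outside a finite set. By continuity they hold at every $x$ with $v_{ij}''(x+)$ as second derivative.

If $v_{ij}-\phi$ has a local maximum at $x$, then $\phi'(x)=v_{ij}'(x)$ and $\phi''(x)\ge v_{ij}''(x+)$. The left sides are nonincreasing in the second derivative, so $v$ is a subsolution. At a local minimum the inequalities are reversed.
\end{proof}

\section{Explicit solution}

Fix one player, with data $(\eps,g)$, and let $K_i,m_i^\pm$ be the constants of $\cL_i$. Name the two regimes $h$ and $l$ so that $k:=\eps(K_h-K_l)\ge0$. If $k=0$, name them so that $g_{lh}\le g_{hl}$. Put
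\[
\alpha=-g_{hl},\quad \beta=g_{lh},\quad p=-m_h^-,\quad q=m_l^+,\quad k_-=k\Big(1-\frac\gamma q\Big),\quad k_+=k\Big(1+\frac\gamma p\Big).
\]
Thus the player pays $\beta$ to enter the preferred regime $h$ and receives $\alpha$ on leaving it. By [H2], $\alpha<\beta$. Let
\[
U_h=\eps K_hx^\gamma+Ax^{-p},\qquad U_l=\eps K_lx^\gamma+Bx^q,
\]
and define
\begin{equation}\label{cand}
u_h=\begin{cases}U_l+\alpha,&x\le x_A,\\ U_h,&x>x_A,\end{cases}
\qquad\qquad
u_l=\begin{cases}U_l,&x<x_B,\\ U_h-\beta,&x\ge x_B.\end{cases}
\end{equation}
The constants are chosen as follows.

\begin{itemize}
\item[(a)] If $k>0$ and $\alpha>0$, then $k_+x_B^\gamma=\Phi_q(\lambda)$ and $x_A=\lambda x_B$, where $\lambda\in(0,1)$ is any root of
\begin{equation}\label{lambda}
k_-\Phi_q(\lambda)=k_+\Phi_{-p}(\lambda),\qquad \Phi_m(\lambda):=\beta+\frac{\alpha-\beta\lambda^\gamma}{\lambda^\gamma-\lambda^m}.
\end{equation}
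\item[(b)] If $k>0$ and $\alpha\le0<\beta$, then $k_-x_B^\gamma=\beta$ and $x_A=0$.
\item[(c)] If $\beta\le0$, then $x_A=x_B=0$.
\item[(d)] If $k=0$ and $\beta>0$, then $x_A=0$ and $x_B=\infty$.
\end{itemize}
In (c) and (d), $A=B=0$. In (a) and (b),
\begin{equation}\label{AB}
A=\frac q{p+q}\,(\beta-k_-x_B^\gamma)\,x_B^{p},\qquad B=\frac p{p+q}\,(k_+x_B^\gamma-\beta)\,x_B^{-q}.
\end{equation}
In (b) this reads $A=0$ and $B=k\gamma x_B^{\gamma-q}/q>0$. For $\eps=0$, only (c) and (d) occur, and \eqref{cand} is the pair of constants $\max(0,-g_{ii'})$.

\begin{theo}\label{main}
Assume \textup{[H1]--[H3]}. In case \textup{(a)}, equation \eqref{lambda} has a root in $(0,1)$, and $\Phi_q$ is positive at every such root. Let $u$ and $w$ be the functions \eqref{cand} of players I and II. Then
\begin{equation}\label{v}
v_{ij}(x)=u_i(x)-w_j(x)=
\begin{cases}
u_i(x)+\min(0,\chi_{jj'})&\text{under \textup{(I)}},\\
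\max(0,-c_{ii'})-w_j(x)&\text{under \textup{(II)}}
\end{cases}
\end{equation}
is a $C^1$ viscosity solution of \eqref{qvi1} and \eqref{qvi2}. Whatever the opponent's regime, a player's switching region is $(0,x_A]$ in regime $h$ and $[x_B,\infty)\cap(0,\infty)$ in regime $l$, where $h,l,x_A,x_B$ are those of that player.
\end{theo}

\begin{proof}
By Lemma \ref{sep}, it suffices to show that \eqref{cand} is a regular solution of \eqref{one} and that $Q_h,Q_l$ vanish exactly on the stated regions. Let
\[
D=U_h-U_l=kx^\gamma+Ax^{-p}-Bx^q ,
\]
and apply to $D$ one factor of $r-\cL_l$ and one factor of $r-\cL_h$:
\begin{align*}
F&=(1-\theta/q)D=k_-x^\gamma+(1+p/q)Ax^{-p},\\
G&=(1+\theta/p)D=k_+x^\gamma-(1+q/p)Bx^{q}.
\end{align*}
Note that
\begin{equation}\label{GF}
G-F=(1/p+1/q)\,xD' .
\end{equation}

\emph{Step 1: smooth fit.} In case (a), the functions \eqref{cand} are $C^1$ exactly when
\begin{equation}\label{fit}
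D(x_A)=\alpha,\qquad D(x_B)=\beta,\qquad D'(x_A)=D'(x_B)=0 .
\end{equation}
By \eqref{GF}, this means $F=G=\alpha$ at $x_A$ and $F=G=\beta$ at $x_B$. The two conditions at $x_B$ are \eqref{AB}. Given these, the conditions at $x_A=\lambda x_B$ become
\[
k_-x_B^\gamma\lambda^\gamma+(\beta-k_-x_B^\gamma)\lambda^{-p}=\alpha,\qquad
k_+x_B^\gamma\lambda^\gamma+(\beta-k_+x_B^\gamma)\lambda^{q}=\alpha .
\]
They say that $k_-x_B^\gamma=\Phi_{-p}(\lambda)$ and $k_+x_B^\gamma=\Phi_q(\lambda)$, which is prescription (a).

Let $\lambda_0=(\alpha/\beta)^{1/\gamma}\in(0,1)$, and recall that $0<k_-<k_+$. As $\lambda\downarrow0$ we have $\Phi_q\to\infty$ and $\Phi_{-p}\to\beta$, while at $\lambda_0$ both equal $\beta$. So \eqref{lambda} has a root. On $[\lambda_0,1)$ we have $\Phi_q\le\beta\le\Phi_{-p}$, so every root lies in $(0,\lambda_0)$. There $\Phi_{-p}<\beta<\Phi_q$. Hence $x_B$ is well defined, and $A,B>0$ by \eqref{AB}.

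In case (b), \eqref{AB} again gives $F=G=\beta$ at $x_B$, which is smooth fit. Since $A=0$, the functions $D,F,G$ extend continuously to $x_A=0$ with value $0$. In (c) and (d) there is nothing to fit.

\emph{Step 2: the common chord.} We claim that, for $x>0$,
\begin{equation}\label{claim}
\begin{aligned}
G\le\alpha\ \text{ and }\ G'\ge0&\qquad\text{if }x<x_A,\\
\alpha<D<\beta&\qquad\text{if }x_A<x<x_B,\\
F\ge\beta\ \text{ and }\ F'\ge0&\qquad\text{if }x>x_B.
\end{aligned}
\end{equation}
In (a) and (b) we have $A\ge0$, $B>0$ and $q>\gamma$. So, as functions of $x^\gamma$, $F$ is convex and $G$ is strictly concave. By Step 1, both graphs pass through the points
\[
\big(x_A^\gamma,\max(\alpha,0)\big)\qquad\text{and}\qquad\big(x_B^\gamma,\beta\big),
\]
and the chord joining them has positive slope. A concave function increases to the left of a rising chord, and a convex function increases to its right. This gives the first and third lines of \eqref{claim}, the first being vacuous in (b). Between the two points, $F\le\text{chord}<G$. By \eqref{GF}, $D$ increases strictly there from $\max(\alpha,0)$ to $\beta$, which gives the second line.

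In (c) only the third line applies, and $F=k_-x^\gamma\ge0\ge\beta$. In (d) only the second applies, and $\alpha\le-\beta<0=D<\beta$.

\emph{Step 3: conclusion.} The difference $u_h-u_l$ equals $\alpha$ for $x\le x_A$, $D$ for $x_A<x<x_B$, and $\beta$ for $x\ge x_B$. By \eqref{claim}, $Q_h=u_h-u_l-\alpha$ and $Q_l=\beta-(u_h-u_l)$ are nonnegative and vanish exactly on the stated regions. Where $Q_i>0$ we have $u_i=U_i$, and $P_i=0$ because $(r-\cL_i)U_i=\eps x^\gamma$. Elsewhere $u_h=U_h+(\alpha-D)$ or $u_l=U_l+(D-\beta)$, so \eqref{factor} and \eqref{claim} give
\begin{align*}
P_h&=(r-\cL_h)(\alpha-D)=r(\alpha-G)+\frac{r}{m_h^+}\,xG'\ge0&&(x<x_A),\\
P_l&=(r-\cL_l)(D-\beta)=r(F-\beta)+\frac{r}{|m_l^-|}\,xF'\ge0&&(x>x_B).
\end{align*}
This proves \eqref{one}.
\end{proof}

\begin{rem}[The twenty cases of \cite{EP}]\label{dictionary}
That paper works with $m_{ij}^+>1$, which means $b_{ij}<r$. It also assumes that two constants $K_{ij}$ coincide only if the corresponding exponents $m_{ij}^\pm$ do. By \eqref{factor} the generators then coincide, so each of its five theorems falls under [H3]. Its cost patterns satisfy [H2]. The negative costs are: none (B1), $c_{12}$ (B2), $\chi_{12}$ (B3), and both of these (B4). The table shows which formula applies to the player with $\eps\ne0$.
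\begin{center}
\begin{tabular}{c|c|c|c|cccc}
Theorem in \cite{EP}&configuration&player&$h$&B1&B2&B3&B4\\ \hline
4.1&all $K_{ij}$ equal&I&set by the costs&d&c&d&c\\
4.2&$K_{11}=K_{12}<K_{21}=K_{22}$&I&2&b&c&b&c\\
4.3&$K_{11}=K_{12}>K_{21}=K_{22}$&I&1&b&a&b&a\\
4.4&$K_{11}=K_{21}<K_{12}=K_{22}$&II&1&b&b&a&a\\
4.5&$K_{11}=K_{21}>K_{12}=K_{22}$&II&2&b&b&c&c
\end{tabular}
\end{center}
The other player switches at once if the cost of doing so is negative, and otherwise never switches.
\end{rem}

\begin{rem}[Misprints]
Some formulas of \cite{EP} are not correct as printed, and Theorem \ref{main} gives their corrected form. Apart from evident slips, such as the sign of $K_{ij}$, the changes are the following. Theorem numbers in this list refer to \cite{EP}.
\begin{enumerate}
\item In Theorem 4.4, items 1 and 2, the threshold involves $\chi_{21}$, not $\chi_{12}$.
\item In Theorem 4.3, item 4, the switching branch of $v_{11}$ counts $\chi_{12}$ twice, and the break point of $v_{22}$ should be $x_B$.
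\item In Theorem 4.4, item 4, the switching branches of $v_{11}$ and $v_{12}$ count $c_{12}$ twice. The regions at $(2,1)$ should be $S^\xi_{21}=\emptyset$ and $S^\eta_{21}=(0,x_A]$.
\item In the four items of type (a), the constants are defined by the smooth-fit equations \eqref{fit}, but the closed forms printed after them contain errors. In Theorem 4.3, for example, $c_{12}$ and $c_{21}$ are interchanged in the equation for $\lambda$. Step 1 shows that (a) and \eqref{AB} are equivalent to \eqref{fit} with $0<x_A<x_B$.
\end{enumerate}
These changes are forced by the uniqueness proved below.
\end{rem}

\section{Optimal strategies and uniqueness}

A player's \emph{threshold control} switches as soon as $X$ lies in the switching region of that player's current regime. It does not depend on the opponent's control. Indeed, the player with $\eps\neq0$ alone drives $X$, and each region of the other player is empty or all of $(0,\infty)$. The negative power in \eqref{cand} occurs only away from $0$, and $x^q$ only on a bounded set, so
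\begin{equation}\label{growth}
|u_i(x)|+|xu_i'(x)|\le \mathrm{const}\cdot(1+x^\gamma).
\end{equation}
The next two proofs are the standard verification and comparison arguments, shortened by the separated form of $v$.

\begin{theo}\label{value}
Under \textup{[H1]--[H3]}, the threshold controls $\mu^*,\nu^*$ are admissible, and
\begin{equation}\label{saddle}
J(\mu,\nu^*)\le v_{ij}(x)\le J(\mu^*,\nu)
\end{equation}
for all admissible $\mu,\nu$. Consequently $\overline V_{ij}=\underline V_{ij}=v_{ij}$.
\end{theo}

\begin{proof}
Consider either player, using the notation of player I. For a control $\mu$, let $C_T$ be the discounted cost of the switches made in $[0,T]$. Since $u_i'$ is locally Lipschitz and $\sigma_{ij}>0$, It\^o's formula applies between switches. It gives
\begin{equation}\label{ito}
e^{-rT}u_{\mu_T}(X_T)+\int_0^T\eps e^{-rt}X_t^\gamma\,dt-C_T=u_i(x)+Z_T-R_T,
\end{equation}
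where $Z$ is a stochastic integral and
\[
R_T=\int_0^Te^{-rt}P_{\mu_t}(X_t)\,dt+\sum_{\tau_n\le T}e^{-r\tau_n}Q_{\xi_{n-1}}(X_{\tau_n})
\]
is nonnegative and nondecreasing. The moments of $X$ are bounded on bounded time intervals, so $Z$ is a martingale by \eqref{growth}. Solving \eqref{sde} gives $\E[e^{-rt}X_t^\gamma]\le x^\gamma e^{-t/\max K_{ij}}$. Thus the first term of \eqref{ito} tends to $0$ in $L^1$, and the second converges in $L^1$.

Now apply \eqref{ito} to the constant solution with $\eps=0$ and the same costs, for which $Z=0$. It shows that $C_T$ is a nondecreasing process, bounded below, plus a term that is uniformly $O(e^{-rT})$. Hence $\E C_T\to\E C_\infty\in(-\infty,\infty]$, and \eqref{ito} yields
\begin{equation}\label{gap}
\E\Big[\int_0^\infty\eps e^{-rt}X_t^\gamma\,dt-C_\infty\Big]=u_i(x)-\E R_\infty\le u_i(x).
\end{equation}

The threshold control switches at most once, except in case (a). In that case its switching times cannot accumulate at a finite time. Otherwise $\log X$, an It\^o process with bounded coefficients, would have a limit at that time while oscillating between $\log x_A$ and $\log x_B$. The threshold control has $R\equiv0$, so it is admissible and attains equality in \eqref{gap}.

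By [H3], $J(\mu,\nu)$ is the left side of \eqref{gap} for player I, which depends only on $\mu$, minus that for player II, which depends only on $\nu$. This proves \eqref{saddle}. The constant strategy $\varrho\equiv\nu^*$ gives $\overline V_{ij}\le v_{ij}$, and playing $\mu^*$ against any $\varrho$ gives $\overline V_{ij}\ge v_{ij}$. The lower value is treated in the same way.
\end{proof}

\begin{theo}\label{unique}
Under \textup{[H1]--[H3]}, every continuous viscosity solution $z$ of \eqref{qvi1} or of \eqref{qvi2} with $|z_{ij}(x)|\le\mathrm{const}\cdot(1+x)$ equals $v$. In particular, the root $\lambda$ in case \textup{(a)} is unique.
\end{theo}

\begin{proof}
Let $\Lambda=x^s+x^t$, where $\max m_{ij}^-<s<0$ and $1<t<\min m_{ij}^+$. Then $(r-\cL_{ij})\Lambda>0$ by \eqref{factor}. Suppose that $z_{ij}>v_{ij}$ somewhere. For small $\delta>0$, the function $z_{ij}-v_{ij}-\delta\Lambda$ of $(i,j,x)$ has a positive maximum, attained at some $x_0$. Among the pairs $(i,j)$ that attain it at $x_0$, choose one for which $Q_i(x_0)+\tilde Q_j(x_0)$ is largest.

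Let $H$ be the value of $rz_{ij}-\cL_{ij}(v_{ij}+\delta\Lambda)-x^\gamma$ at $x_0$, computed with the larger one-sided second derivative of $v_{ij}$. Test $z_{ij}$ with the corresponding second-order Taylor polynomial of $v_{ij}+\delta\Lambda$ plus $\kappa(x-x_0)^2$, and let $\kappa\downarrow0$. For either system, the subsolution inequality implies that at $x_0$
\[
z_{ij}\le z_{i'j}-c_{ii'},\qquad\text{or}\qquad \big(z_{ij}\le z_{ij'}+\chi_{jj'}\ \text{ and }\ H\le0\big).
\]

The first alternative gives $z_{ij}-v_{ij}\le z_{i'j}-v_{i'j}-Q_i$. Then $Q_i=0$ and $(i',j)$ also attains the maximum. Since $Q_{i'}=c_{12}+c_{21}>0$, this contradicts the choice of $(i,j)$.

So the second alternative holds. If $\tilde Q_j(x_0)=0$, then $(i,j')$ attains the maximum and $\tilde Q_{j'}(x_0)>0$, which is the same contradiction. Hence $\tilde Q_j>0$ and $\tilde P_j=0$ near $x_0$. By \eqref{three}, $(r-\cL_{ij})v_{ij}\ge x^\gamma$ on both sides of $x_0$. Therefore $H\ge r(z_{ij}-v_{ij}-\delta\Lambda)(x_0)>0$, contradicting $H\le0$.

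Thus $z\le v$. Changing all signs and exchanging the players interchanges the two systems, and turns supersolutions into subsolutions with profit $-x^\gamma$. The argument did not use the sign of the profit, so it also gives $-z\le-v$. Finally, $v$ determines its switching regions, and hence $\lambda=x_A/x_B$.
\end{proof}

\section{Conclusion}

Under [H1]--[H3], the single formula \eqref{v} solves the game and contains the twenty cases of \cite{EP}. Its proof needs only the separation of the players, the intermediate value theorem and the common chord. Assumption [H3] is what allows the separation. Games in which both players affect the coefficients are covered neither by the theorems of \cite{EP} nor by this paper.

\end{document}
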